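\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\V}{\mathcal V}
\newcommand{\FI}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\kk}{\mathsf k}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf On the exact price of fast selection of nested models with unnormalized probability densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

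\begin{abstract}
Nested models can be selected consistently without computing their normalizing constants. We determine how much information this costs. The models are exponential tilts of a strongly log-concave density with condition number $\kappa$. A procedure is called fast if it evaluates the unnormalized density and its derivatives at a number of points, and to an order, that do not depend on the dimension. The points may be chosen adaptively, and their number may grow arbitrarily quickly with the sample size. We prove that, in the minimax sense, the best fast procedure needs asymptotically
\[
\Psi(\kappa)=1+\big(\sqrt{2\kappa}-\sqrt{\kappa+1}\big)^2
\]
times as many observations as the likelihood, for both selection and estimation. The bound is attained by a preconditioned score matching criterion, PMIC, which evaluates the model only at the data and whose penalty depends only on the sample size and the model order. Hence no dimension-free amount of Monte Carlo improves on PMIC in the worst case. The ordinary score matching estimate is not minimax, but it is within a factor $1.46$ of minimax for every $\kappa$.
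\end{abstract}

\section{Introduction}

A model is often specified by a function proportional to its probability density function (PDF), and the constant of proportionality is then an expensive integral. This puts likelihood criteria such as BIC out of reach. Score matching \citep{hyv} and noise contrastive estimation \citep[NCE;][]{gut} fit such models without the integral, and \citet{mat} derived information criteria from both. \citet{bian} proposed the criterion MIC, which replaces the bias correction by a factor depending only on the sample size and the model order. They proved that MIC is consistent for nested models.

Consistency does not say how many observations are needed. BIC detects an additional parameter once its Kullback--Leibler signal exceeds $\log n/(2n)$. Can a fast criterion do the same? If not, how much must be lost, and which criterion loses the least?

Two lines of work bear on these questions. The first studies particular estimators. \citet{koe} bound the efficiency of score matching through isoperimetric constants. \citet{naga,nagb} characterize when score matching and related estimators are efficient, and improve on score matching when it is not. For a fixed model, full asymptotic efficiency is possible without normalization \citep{ueh}. These results do not bound what an arbitrary fast procedure can achieve. The second line proves oracle lower bounds for computing normalizing constants \citep{ge} and for sampling \citep{che,zho}. Those bounds do not carry over to inference, because the statistician already holds exact samples and need not solve either problem.

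In this paper, we answer the three questions for exponential tilts of strongly log-concave PDFs. Following \citet{nem} in optimization and \citet{rob} in statistics, we ask for guarantees that are uniform in the dimension. We show that the detection boundary of BIC must be multiplied by
\begin{equation}\label{psi}
\Psi(\kappa)=1+\big(\sqrt{2\kappa}-\sqrt{\kappa+1}\big)^2,
\end{equation}
where $\kappa$ is the condition number, and that this factor suffices. The same factor governs estimation. The lower bound covers score matching of any order and Stein-type estimators. It also covers NCE, contrastive divergence and Monte Carlo likelihood with any dimension-free number of evaluations. The upper bound rests on a new sharp reverse Cram\'er--Rao inequality. To our knowledge, neither the constant \eqref{psi} nor a lower bound of order $\kappa$ for all such procedures was known.

Section~\ref{s2} describes the models and defines the price of a procedure. Section~\ref{s3} introduces PMIC and states the results. Section~\ref{s4} concludes. All proofs are in Appendix~\ref{app}.

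\section{Score Matching and Fast Procedures}\label{s2}

\subsection{Nested Models}

Fix $\kappa>1$ and $K\ge1$. For $d\ge K$, let $\V_d$ be the set of $V\in C^\infty(\R^d)$ with $I\preceq\nabla^2V\preceq\kappa I$. Let $B$ consist of the first $K$ columns of the $d\times d$ identity matrix.

\begin{assumption}\label{a1}
The data $X_1,\dots,X_n$ are independent with PDF
\[
p_\theta(x)\propto\exp\{-V(x)+\theta^TB^Tx\},\qquad V\in\V_d,\quad\theta\in\R^K.
\]
\end{assumption}

The candidate models are $M_k=\{\theta:\theta_{k+1}=\dots=\theta_K=0\}$ for $0\le k\le K$, and $k_0$ is the smallest $k$ with $\theta\in M_k$. Any strictly nested sequence generated by adding linear statistics one at a time takes this form after a rotation and a reparametrization. Write $\KL(\theta,\theta')=E_\theta\log(p_\theta/p_{\theta'})$, and put
\[
\Sigma_\theta=\Cov_\theta(X),\qquad \FI_\theta=B^T\Sigma_\theta B,\qquad G_\theta=E_\theta\nabla^2V(X).
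\]
Thus $\FI_\theta$ is the Fisher information for $\theta$, and $G_\theta$ is the covariate Fisher information matrix discussed by \citet{bian}. Integration by parts gives
\begin{equation}\label{lin}
E_\theta\nabla V(X)=B\theta,\qquad\Cov_\theta\{\nabla V(X)\}=G_\theta.
\end{equation}

\subsection{GIC Estimate and MIC}

In the notation of \citet{bian}, the score matching objective is
\[
GIC(\theta)=-\frac1n\sum_{i=1}^n\big\{|\nabla_x\log p_\theta(X_i)|^2+2\Delta_x\log p_\theta(X_i)\big\},
\]
and its maximizer is called the MGICE. Their consistent criterion MIC2 maximizes $n^{-k/n}\max_{\theta\in M_k}GIC(\theta)$ over $k$. Under Assumption~\ref{a1}, the MGICE in $M_K$ is $n^{-1}\sum_iB^T\nabla V(X_i)$. This is ordinary least squares in the linear model \eqref{lin}.

\subsection{The Price of a Procedure}

A procedure with \emph{budget} $(q,r)$ sees the data and the derivatives of $V$ of orders $0,\dots,r$ at each observation. It may request the same derivatives at $q$ further points of $\R^d$, chosen one after another. It knows $n$, $d$ and $\kappa$, may randomize, and may perform any measurable computation. It has no other access to $V$.

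A sequence of procedures is \emph{fast} if its budget $(q_n,r_n)$ does not depend on $d$. The growth of the budget with $n$ is unrestricted. The sequence is \emph{local} if $q_n=0$ and $r_n$ is constant. Unless stated otherwise, suprema below are over all $d\ge K$, $V\in\V_d$ and $\theta\in\R^K$.

An estimate is judged by its worst-case risk
\[
R_n(\hat\theta)=\sup\,2n\,E_\theta\KL(\theta,\hat\theta).
\]
Selectors must be compared at equal protection against overfitting, which we index by a penalty $\lambda_n$ per parameter. BIC has $\lambda_n=\log n$.

\begin{assumption}\label{a2}
$\lambda_n\to\infty$ and $\lambda_n=O(\log n)$.
\end{assumption}

A selector $\hat k$ has \emph{level} $\lambda_n$ if $\sup P_\theta(\hat k>k_0)\le\exp\{-(1-o(1))\lambda_n/2\}$. The signal per parameter is
\[
S(\theta)=\min_{k<k_0}\ \inf_{\theta'\in M_k}\frac{\KL(\theta,\theta')}{k_0-k},\qquad S(0)=\infty.
\]
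The \emph{price} of $\hat k$ is the infimum of those $c>0$ for which
\[
\sup\{P_\theta(\hat k<k_0):\ 2nS(\theta)\ge c\lambda_n\}\longrightarrow0.
\]

\section{A Minimax Model Selection Criterion: PMIC}\label{s3}

\subsection{A Preconditioned Model Selection}

Equation \eqref{lin} suggests generalized least squares, that is, score matching in the metric $G_\theta^{-1}$. Weighting of this kind is familiar \citep{han,bar}. Since $d$ may far exceed $n$, we do not estimate $G_\theta$ itself. We learn only the $K$ directions that are needed.

Let $m=\lceil\sqrt n\rceil$ and $\gamma=m^{-1/2}$, with $n$ large enough that $n>2m$ and $\gamma\kappa\le1$. Partition $H_i=\nabla^2V(X_i)$ into blocks, the upper left block being $K\times K$. Starting from $Y_0=0$, set
\begin{equation}\label{sgd}
Y_i=Y_{i-1}-\gamma(H_{i,22}Y_{i-1}-H_{i,21}),\quad 1\le i\le m,\qquad
T=\begin{pmatrix}I_K\\-Y_m\end{pmatrix}.
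\end{equation}
If $d=K$, take $T=I_K$. Define
\begin{equation}\label{est}
\hat\Omega=\frac1m\sum_{i=m+1}^{2m}T^TH_iT,\qquad
\hat\theta=\frac1{n-2m}\sum_{i=2m+1}^nT^T\nabla V(X_i).
\end{equation}
The preconditioned criterion selects the $k$ that maximizes
\[
PMIC(k)=C(n,k)\times\exp\Big\{-\min_{\theta\in M_k}(\hat\theta-\theta)^T\hat\Omega^{-1}(\hat\theta-\theta)\Big\},\qquad C(n,k)=e^{-k\lambda_n/n}.
\]
For $\lambda_n=\log n$, the factor $C(n,k)$ is that of MIC2.

\subsection{Cost and Price Comparison}

PMIC is local. It uses at most $n$ gradients and $2Km$ Hessian--vector products. Table~\ref{tab} lists the limits established below.

\begin{table}[ht]
\centering
\caption{Limit of the worst-case risk per parameter, $R_n/K$.}\label{tab}
\medskip
\begin{tabular}{llrrrr}
\toprule
Estimate&Limit&$\kappa=2$&$10$&$100$&$1000$\\
\midrule
Maximum likelihood (not fast)&$1$&1&1&1&1\\
Best fast estimate, e.g.\ \eqref{est}&$\Psi(\kappa)$&1.072&2.335&17.75&172.2\\
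MGICE&$(\kappa+1)^2/(4\kappa)$&1.125&3.025&25.50&250.5\\
\bottomrule
\end{tabular}
\end{table}

MIC2 itself has no finite price. For $V=|x|^2/2$ and $K=1$, it selects $M_1$ only if the squared mean of the first coordinate exceeds $(n^{1/n}-1)GIC(0)$. For large $d$, this threshold is of order $d\log n/n$.

\subsection{Optimality of PMIC}

The Cram\'er--Rao inequality for location states that $\Sigma_\theta\succeq G_\theta^{-1}$. Our first result reverses it.

\begin{proposition}\label{p1}
Under Assumption~\ref{a1}, $\Sigma_\theta\preceq\Psi(\kappa)\,G_\theta^{-1}$.
\end{proposition}

The second result is the main step. It holds for every sample size and every budget.

\begin{proposition}\label{p2}
Let $K=1$. Fix $u,v>0$ with $u+v<\kappa-1$, and put $\Psi_{u,v}=1+uv/(2+2u+v)$. There is a $\sigma>0$ with the following property. For all $n\ge2$, $q,r\ge0$ and $\varepsilon\in(0,1)$, there are a dimension $d$ and distributions $\pi_\theta$ on $\V_d$, $|\theta|\le1$, such that:
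\begin{enumerate}
\item[(1)] $\pi_\theta(|\FI_0-\sigma^2|>\varepsilon)\le\varepsilon$.
\item[(2)] For every procedure with budget $(q,r)$, there is a Markov kernel $\mathcal K$, not depending on $\theta$, for which the following holds. If $V\sim\pi_\theta$ and the data are drawn from $p_\theta$, the law of the output is within $\varepsilon$ in total variation of $\mathcal K$ applied to $N\big(\theta,\Psi_{u,v}/(n\sigma^2)\big)$.
\end{enumerate}
If $q=0$, one can take $d\le C_1(n/\varepsilon)^{C_2}$, where $C_2$ is absolute and $C_1$ depends only on $(u,v,\kappa,r)$.
\end{proposition}

Thus the data carry Fisher information about $n\sigma^2$, of which a procedure with the given budget can extract only the fraction $1/\Psi_{u,v}$.

In the construction, the tilted coordinate is coupled to a random quadratic form in the other coordinates, whose trace acts as a nuisance parameter. Each gradient says little about a trace, as in \citet{wim}. Higher derivatives would reveal it, so we add a small, rapidly varying field that masks them. Evaluations at new points would also reveal it. We therefore switch the quadratic form off outside a set that contains almost all of the probability, but in which the procedure can find no point far from the data.

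The switch tests the energies of Gaussian fields at many scales, a device used by \citet{zho} against first-order samplers. Here it has to withstand $n$ exact samples and derivatives of any order, at a vanishing cost in condition number.

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a2}, the following hold.
\begin{enumerate}
\item[(1)] The selector minimizing $-2\max_{\theta\in M_k}\sum_i\log p_\theta(X_i)+k\lambda_n$ has level $\lambda_n$ and price $1$. The maximum likelihood estimate has $R_n\to K$.
\item[(2)] PMIC has level $\lambda_n$ and price $\Psi(\kappa)$. The estimate \eqref{est} has $R_n\to K\Psi(\kappa)$.
\item[(3)] Every fast selector of level $\lambda_n$ has price at least $\Psi(\kappa)$. Every fast estimate has $\liminf R_n\ge K\Psi(\kappa)$.
\item[(4)] For local procedures, (3) remains true when all suprema are restricted to $d\le n^C$, where $C$ depends only on $\limsup\lambda_n/\log n$.
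\end{enumerate}
\end{theorem}

\begin{remark}
The constant in Proposition~\ref{p1} is the best one valid in all dimensions, since a smaller one would make PMIC contradict (3). Part (3) also applies to any larger class of models that contains those of Assumption~\ref{a1}. It is a worst-case statement, and so does not conflict with efficiency at a fixed model. When $q>0$, the dimension used in our proof is far larger than any polynomial in $q$. Some such restriction is unavoidable, because a budget polynomial in $d$ and $n$ suffices to approximate the normalizing constant \citep{ge}.
\end{remark}

Finally, we compare the MGICE with this bound, allowing nonlinear statistics. Consider a regular parametric model whose true PDF is proportional to $e^{-V}$, $V\in\V_d$. Let $g$ be its likelihood score at the truth, with $\FI=E\,gg^T$ nonsingular, and let $\LL=\Delta-\nabla V\cdot\nabla$. The asymptotic covariance of the MGICE is $D^{-1}\Lambda D^{-1}$ \citep[Lemma~1]{bian}, where integration by parts gives $D_{jk}=2E\,\nabla g_j\cdot\nabla g_k$ and $\Lambda_{jk}=4E\,\LL g_j\LL g_k$.

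\begin{corollary}\label{cor}
If $E\|\nabla^2f\|_F^2\le b\,E|\nabla f|^2<\infty$ for all linear combinations $f$ of the $g_j$, then
\begin{equation}\label{kant}
D^{-1}\Lambda D^{-1}\preceq\frac{(1+\kappa+b)^2}{4\kappa}\,\FI^{-1}.
\end{equation}
Under Assumption~\ref{a1}, the MGICE has $R_n\to K(\kappa+1)^2/(4\kappa)$. This exceeds the minimax risk of fast estimates by a factor of at most $(3+2\sqrt2)/4<1.46$.
\end{corollary}

For bounded $b$, the loss of order $\kappa$ in \eqref{kant} therefore cannot be avoided by any fast method.

\section{Conclusion}\label{s4}

For exponential tilts of strongly log-concave PDFs, $n$ observations analysed by a fast procedure are worth $n/\Psi(\kappa)$ observations analysed by the likelihood, asymptotically and in the worst case. The information that can always be recovered is $B^TG_\theta^{-1}B$, which gives the covariate Fisher information matrix an operational meaning. Once that matrix is used as the metric, a penalty depending only on $n$ and $k$ is minimax.

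We have not determined the exact constant for nonlinear statistics or for Markov data. It also remains to find how the price falls from $\Psi(\kappa)$ to $1$ as the budget is allowed to grow with the dimension.

\appendix
\section{Appendix}\label{app}

We use the following standard facts about a PDF proportional to $e^{-V}$ with $V\in\V_d$ \citep{bgl}. Every $p_\theta$ is of this form. Write $H=\nabla^2V$.
\begin{itemize}
\item The Brascamp--Lieb and Poincar\'e inequalities: $\Var f\le E\,\nabla f^TH^{-1}\nabla f\le E|\nabla f|^2$.
\item Concentration: $Ee^{f-Ef}\le e^{s^2/2}$ if $f$ is $s$-Lipschitz.
\item Bochner's identity: $E(\LL f)^2=E\|\nabla^2f\|_F^2+E\,\nabla f^TH\nabla f$.
\item The set $\LL(C_c^\infty)$ is dense among square-integrable functions of mean zero.
\end{itemize}

\subsection{Proof of Proposition~\ref{p1}}

Absorb the tilt into $V$ and drop the subscript $\theta$. By the density statement and integration by parts, for $e\in\R^d$,
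\begin{equation}\label{dual}
e^T\Sigma e=\sup_{f\in C_c^\infty}\{2e^TE\nabla f-E(\LL f)^2\}.
\end{equation}
Write $\nabla f=\mu+w$ with $\mu=E\nabla f$. As in \citet{cfm}, we apply the Poincar\'e inequality to each partial derivative of $f$ in Bochner's identity. Since $Ew=0$, for any real $\nu$,
\begin{align*}
E(\LL f)^2&\ge E\{(\mu+w)^TH(\mu+w)+|w|^2-2\nu\mu^Tw\}\\
&\ge E\,\mu^T\{H-(H-\nu I)^2(H+I)^{-1}\}\mu .
\end{align*}
The second line follows by minimizing pointwise over $w$. Choose
\[
\varrho=\frac{\kappa-1}{\sqrt2+\sqrt{\kappa(\kappa+1)}},\qquad \nu=1+\sqrt2\varrho.
\]
The inequality $|h-\nu|\le\varrho\sqrt{h(h+1)}$ is an equality at $h=1$ and $h=\kappa$. Its left side is convex and its right side is concave, so it holds on $[1,\kappa]$. Hence $E(\LL f)^2\ge(1-\varrho^2)\mu^TG\mu$, and \eqref{dual} gives $\Sigma\preceq(1-\varrho^2)^{-1}G^{-1}$. Finally,
\[
\frac1{1-\varrho^2}=1+\frac{(\kappa-1)^2}{(\sqrt{2\kappa}+\sqrt{\kappa+1})^2}=\Psi(\kappa).\tag*{$\square$}
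\]

\subsection{Auxiliary Results on Gaussian Fields}

Fix $n,q,r$ and put $M=(n+q)(r+2)$. The \emph{jet} of a function at a point consists of its derivatives of orders $0,\dots,r+1$. On $\R^N$, let
\[
\kk_\nu(y,y')=e^{-\nu|y-y'|^2/2},\qquad \|f\|_*=\max_{0\le j\le3}\ \sup_{|y|\le4}\|\nabla^jf(y)\|_{\rm op}.
\]
In this subsection $C$ denotes absolute constants. In particular, they do not depend on $N$. We need two standard facts about a smooth centered Gaussian field $F$ on $\R^N$.

(G1) Suppose that all derivatives of $F$ of orders $0,\dots,4$ along unit vectors have standard deviation at most $s$ on $\{|y|\le4\}$. Then $E\|F\|_*\le Cs\sqrt N$ and $P(\|F\|_*>Cs\sqrt N)\le e^{-N}$. Indeed, for $j\le3$ and $|e|\le1$, the increments of $(y,e)\mapsto\partial_e^jF(y)$ have standard deviation at most $Cs(|y-y'|+|e-e'|)$. The Sudakov--Fernique and Borell inequalities then apply \citep[Chapter~2]{adl}.

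(G2) Let $F$ have covariance $\kk$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. Write $F(y)=\mathcal W(\kk(\cdot,y))$, with $\mathcal W$ isonormal on $\mathcal H$. Observing jets at finitely many sequentially chosen points amounts to observing $\mathcal W$ on a finite-dimensional subspace $\mathcal E$. Its orthogonal complement consists of the functions whose jets vanish at those points. By induction on the points, $\mathcal W$ is conditionally isonormal on $\mathcal E^\perp$ given the observations. By the chain rule, for $h\in\mathcal H$, the divergence between the laws of the observations under $F+h$ and under $F$ is $\frac12E\|\Pi_{\mathcal E}h\|^2$. Here $\Pi_{\mathcal E}$ is the orthogonal projection, and the expectation is under $F+h$.

\begin{lemma}\label{mask}
Let $P$ be the orthogonal projection onto the span of $y_1,\dots,y_n\in\R^N$, and let $R(y)=|y|^2-|Py|^2$. Let $\mathcal S$ be a set of at most $n+q$ points, each within distance $1$ of some $y_i$. The RKHS of $\int_1^{4M}\kk_\nu\,d\nu$ contains a function $f$ with the same jets as $R$ on $\mathcal S$ and with $\|f\|\le C^M\sqrt n$. If $q=0$ and the points of $\mathcal S$ are at mutual distances at least $C\sqrt M$, then $\|f\|\le C^{r+2}n^{3/2}$.
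\end{lemma}

\begin{proof}
Let $\|\cdot\|_{(j)}$ be the RKHS norm of $\int_1^{2j}\kk_\nu\,d\nu$. It is nonincreasing in $j$. By the sum and product rules for kernels \citep{aro}, and since $\kk_\nu\kk_{\nu'}=\kk_{\nu+\nu'}$,
\[
\Big\|\int_1^{2j}f_\nu\,d\nu\Big\|_{(j)}^2\le\int_1^{2j}\|f_\nu\|_{\kk_\nu}^2\,d\nu,\qquad
\|fg\|_{(i+j)}\le\sqrt{2i}\,\|f\|_{(i)}\|g\|_{(j)}.
\]
Fix a smooth probability density $w$ compactly supported in $(1,2)$. For $z\in\mathcal S$, let $\psi_z=\int\kk_\nu(\cdot,z)w(\nu)\,d\nu$. Then $\psi_z(z)=1$ and $\|\psi_z\|_{(1)}\le C$. Integration by parts gives
\[
|y-z|^2\psi_z(y)=2\int\kk_\nu(y,z)w'(\nu)\,d\nu,
\]
so this function also has norm at most $C$.

In any orthonormal coordinates, the functions $\nu^{|\alpha|/2}(y-z)^\alpha\kk_\nu(y,z)/\sqrt{\alpha!}$ are orthonormal in the RKHS of $\kk_\nu$. Hence $e^T(y-z)\psi_z$ has norm at most $C|e|$, and $|P(y-z)|^2\psi_z$ has norm at most $C\sqrt n$. Now
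\[
R(y)=R(z)+\nabla R(z)^T(y-z)+|y-z|^2-|P(y-z)|^2,
\]
with $0\le R(z)\le1$ and $|\nabla R(z)|\le2$. Therefore $\|R\psi_z\|_{(1)}\le C\sqrt n$. Take
\[
f=R\Big\{1-\prod_{z\in\mathcal S}(1-\psi_z^2)^{r+2}\Big\}.
\]
This function has the required jets. It is a sum of fewer than $2^M$ terms $\pm R\psi_{z_1}^2\cdots\psi_{z_j}^2$, $1\le j\le M$, each of norm at most $C^j\sqrt n$ in $\|\cdot\|_{(2M)}$. This proves the first bound.

For the second, the terms involving a single point contribute at most $C^{r+2}n^{3/2}$. Every other term contains a factor $(R\psi_z)(\psi_z\psi_{z'})$ with $z\ne z'$. For $\nu,\nu'\ge1$, the product $\kk_\nu(\cdot,z)\kk_{\nu'}(\cdot,z')$ equals $\kk_{\nu+\nu'}(\cdot,z'')$, for some $z''$, times a number at most $e^{-|z-z'|^2/4}$. Thus $\|\psi_z\psi_{z'}\|_{(2)}\le Ce^{-|z-z'|^2/4}$. These terms contribute at most $C^M\sqrt n\max_{z\ne z'}e^{-|z-z'|^2/4}$, which is at most $\sqrt n$ if the constant in the separation condition is large enough.
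\end{proof}

\begin{lemma}\label{fresh}
Let $\kk=\kk_{1/s^2}$. Let $\mathcal S$ be a set of at most $n+q$ points, all at distance at least $\rho>0$ from $y$. There is a function $f=\sum_lc_l\kk(\cdot,z_l)$ with the same jets as $\kk(\cdot,y)$ on $\mathcal S$, such that $|z_l-y|\le Ms$ and $\sum_l|c_l|\le2^Me^{M^2/2-\rho/s}$.
\end{lemma}

\begin{proof}
For $z\in\mathcal S$, put $w_z=(z-y)/|z-y|$ and $e_z(x)=\exp\{w_z^T(x-z)/s\}$. Since $e_z(z)=1$, the function $f=\kk(\cdot,y)\{1-\prod_z(1-e_z)^{r+2}\}$ has the required jets. Expanding gives fewer than $2^M$ terms. Each is indexed by a nonempty multiset of at most $M$ points $z$ and, with $w=\sum w_z$, equals
\[
\pm\kk(\cdot,y)\prod e_z=\pm\exp\Big\{\frac{|w|^2}2-\sum\frac{|z-y|}s\Big\}\,\kk(\cdot,y+sw).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p2}}

Here $C$ depends only on $(u,v,\kappa)$, and all bounds are uniform in $|\theta|\le1$. We choose, in this order, a small $\delta$, several length scales, and a large $N$. The total error will be $Cn^2\delta^{1/6}$, so $\delta$ is a small multiple of $(\varepsilon/n^2)^6$. Put $L=\log(1/\delta)$. Write $x=(t,\xi)\in\R\times\R^N$ and $y=\xi/\sqrt N$. Derivatives with respect to $\xi$ are marked as such.

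\paragraph{Step 1: The random potential.}
Fix $\eta>0$ with $u+(1+\eta)v<\kappa-1$. Fix smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\omega(y)$ is a function of $|y|$, equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$;
\item $\chi=0$ on $(-\infty,1/2]$, and $\chi=1$ on $[3/4,\infty)$;
\item $\chi_0=1$ on $(-\infty,2+\eta]$, and $\chi_0=0$ on $[2+2\eta,\infty)$.
\end{itemize}
Fix also a smooth odd $\tau_0$ with $\tau_0(a)=a$ on $[-1,1]$, $0\le\tau_0'\le1$, and $\tau_0'=0$ outside $[-2,2]$. Put $\tau(a)=L^2\tau_0(a/L^2)$ and $\varphi(s)=\int_0^sL\tau_0(a/L)\,da$. Then $\varphi(s)=s^2/2$ for $|s|\le L$, and
\[
\varphi\ge0,\qquad|\varphi'|\le2L,\qquad0\le\varphi''\le1,\qquad|\tau|\le2L^2,\qquad|\tau'|\le1,\qquad|\tau''|\le C/L^2.
\]

\emph{The quadratic form.} Let $b_*$ be the first norm bound in Lemma~\ref{mask} if $q>0$, and the second if $q=0$. Put
\[
\ell=\frac{\delta}{16M^2+b_*^2},\qquad b_0=\frac{\sqrt{uv/2}}{1+u},\qquad c=-b_0\theta.
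\]
Let $\Xi$ be an $N\times N$ matrix of independent standard normal variables. Let $F$ be an independent centered Gaussian field with covariance $\int_1^{4M}\kk_\nu\,d\nu$. Define
\begin{equation}\label{A}
A(y)=c|y|^2+y^T\Xi y+\ell^{3/2}F(y/\ell).
\end{equation}
The last term has variance at most $\delta$, and its gradient has covariance at most $\delta I$.

\emph{The switch.} Let $J=(n+q)^2$ if $q>0$, and $J=0$ otherwise. Starting from $\rho_0=\ell$, define for $1\le j\le J$
\[
\beta_j=\frac{\delta\,2^{-j}s_j^4}{4n},\qquad\rho_j=\delta\beta_js_j^4,
\]
where $s_j\le\rho_{j-1}/(2M)$ is so small that
\begin{equation}\label{scale}
2^Me^{M^2/2-\rho_{j-1}/s_j}\le\frac{\delta\beta_js_j^4}{qJ}.
\end{equation}
This is possible because the right side is a constant times $s_j^8$. Note that $\rho_j\le\rho_{j-1}/2$. Write $\kk^{(j)}=\kk_{1/s_j^2}$. For fields $\Phi=(\Phi_1,\dots,\Phi_J)$, put
\[
U(y)=\sqrt N\,\omega(y)\sum_j\beta_j\Phi_j(y),\qquad
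\zeta(y)=\omega(y)\prod_j\chi\Big(\frac{\Phi_j(y)}{\beta_j\sqrt N}\Big).
\]
Let $\gamma_N$ be the standard normal law of $\xi$, and let $\mu_\Phi$ be the probability measure proportional to $e^U\gamma_N$. Start from independent centered Gaussian fields with covariances $\kk^{(j)}$, and reweight their joint law in proportion to $(\int e^Ud\gamma_N)^n$. Draw $\Phi$ from the resulting law, independently of $A$. This is the planting device of random constraint satisfaction \citep{ach}.

\emph{The potential.} Define
\begin{equation}\label{V}
\tilde A=\zeta\,\chi_0(|\nabla_\xi A|^2)\,\tau(A),\qquad
V(t,\xi)=\frac{t^2+|\xi|^2}2-U+\varphi\big(\sqrt u\,t-\sqrt{v/2}\,\tilde A\big).
\end{equation}

\paragraph{Step 2: A reference law, and the curvature of $V$.}
Under the reference law $\QQ$, draw $(\Phi,A)$ as above. Then draw independently $\xi_i\sim\mu_\Phi$ and $t_i\sim N(0,1)$ for $1\le i\le n$. Put $y_i=\xi_i/\sqrt N$ and $a_i=A(y_i)$.

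The reweighting cancels the normalizing constant of $\mu_\Phi$. So the joint law of $\Phi$ and the $\xi_i$ has density proportional to $\exp\sum_iU(y_i)$ with respect to the product of the Gaussian laws. By Gaussian tilting,
\begin{equation}\label{plant}
\Phi_j=\tilde\Phi_j+\beta_j\sqrt N\sum_{i=1}^n\omega(y_i)\kk^{(j)}(\cdot,y_i),
\end{equation}
where the $\tilde\Phi_j$ are centered Gaussian fields with covariances $\kk^{(j)}$, independent of each other and of the $\xi_i$.

The density of $(\xi_1,\dots,\xi_n)$ with respect to $\gamma_N^n$ is proportional to $\exp\{\frac12\Var\sum_iU(y_i)\}$, the variance being taken before reweighting. This quantity lies between $1$ and $\exp(Nn^2\sum_j\beta_j^2/2)\le e^{N\delta^2/32}$. Let $\mathcal O$ be the event that
\begin{equation}\label{orth}
|y_i^Ty_{i'}-1_{\{i=i'\}}|\le\delta
\end{equation}
for all $i,i'\le n$. Under $\gamma_N^n$, each such inequality fails with probability at most $2e^{-N\delta^2/8}$. Hence $\QQ(\mathcal O^c)\le\delta/2$ for large $N$.

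By (G1) and \eqref{plant}, the event
\[
\G_0=\big\{\|A\|_*\le C(M/\ell)^3\sqrt N,\quad\|\Phi_j\|_*\le Cs_j^{-4}\sqrt N\ \text{ for all }j\big\}
\]
has probability at least $1-(J+1)e^{-N}\ge1-\delta$. On $\G_0$ we have $\|\nabla_\xi^2U\|\le C\sum_j\beta_js_j^{-4}\le C\delta$. On $\{|y|\le3\}$ we also have $\|\nabla_\xi^jA\|=O(N^{(1-j)/2})$ for $j=1,2,3$, with constants independent of $N$. The first two $\xi$-derivatives of $\zeta\chi_0(|\nabla_\xi A|^2)$ are therefore $O(N^{-1/2})$ everywhere. For large $N$ this gives
\[
|\nabla_\xi\tilde A|^2\le2+2\eta+\delta,\qquad\|\nabla_\xi^2\tilde A\|\le C/L^2.
\]
The Hessian of the last term of \eqref{V} is thus a positive semidefinite matrix of norm at most $u+(1+\eta)v+C\delta$, plus a matrix of norm at most $C/L$. Consequently
\[
(1-C/L)I\preceq\nabla^2V\preceq\{1+u+(1+\eta)v+C/L\}I .
\]
Fix $\alpha>1$ with $\alpha^2\{1+u+(1+\eta)v\}<\kappa$. For small $\delta$, we have $V(\alpha\,\cdot)\in\V_{N+1}$ on $\G_0$.

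We shall prove (1) and (2) for the law of $V$ in \eqref{V}, with
\[
\sigma^2=\frac{2+v}{2+2u+v},\qquad\text{so that}\qquad\Psi_{u,v}/\sigma^2=1+u.
\]
This suffices. Conditioning on $\G_0$ changes probabilities by at most $\delta$. The rescaling replaces $\theta$ by $\alpha\theta$ and $\sigma$ by $\sigma/\alpha$, which preserves the form of both statements.

\paragraph{Step 3: Reduction to Gaussian pairs.}
Let $\PP$ be the true joint law of the fields and of the data $X_i=(t_i,\xi_i)$. Then
\[
\frac{d\PP}{d\QQ}=Z^{-n}\prod_ig_i,\qquad
g_i=\exp\big\{\theta t_i-\varphi\big(\sqrt u\,t_i-\sqrt{v/2}\,\tilde A(y_i)\big)\big\},\qquad Z=E_\QQ(g_1\mid\Phi,A).
\]
For $i\ne i'$, let $\G_{ii'}$ be the event that \eqref{orth} holds for all indices in $\{i,i'\}$ and that, for $l\in\{i,i'\}$,
\[
\Phi_j(y_l)\ge\tfrac34\beta_j\sqrt N\ \text{ for all }j,\qquad|\nabla_\xi A(y_l)|^2\le2+\eta,\qquad|t_l|+|a_l|\le L^{3/4}.
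\]
For small $\delta$ and large $N$, we have $\QQ(\G_{ii'}^c)\le\delta$. To see this, condition on the $\xi_i$ and work on $\mathcal O$. By \eqref{plant}, $\Phi_j(y_l)$ has variance $1$ and mean at least $\beta_j\sqrt N$. The vector $\nabla A(y_l)$ is Gaussian with mean $2cy_l$ and covariance at most $(2|y_l|^2+\delta)I+2y_ly_l^T$. So $|\nabla_\xi A(y_l)|^2$ has mean at most $2+3\delta+C/N$ and variance at most $C/N$. The last condition follows from Gaussian tail bounds.

On $\G_{ii'}$ the truncations are inactive at both observations, so $g_i=g^*(t_i,a_i)$, where
\[
g^*(t,a)=\exp\big\{\theta t-\tfrac12\big(\sqrt u\,t-\sqrt{v/2}\,a\big)^2\big\}.
\]
With $\phi$ the standard normal PDF, consider the bivariate Gaussian PDF
\begin{equation}\label{pair}
g^*(t,a)\phi(t)\phi(a-c)/Z^*.
\end{equation}
Its normalizing constant satisfies $1/C\le Z^*\le C$. Inverting its precision matrix shows that $t$ has variance $\sigma^2$, whatever the values of $\theta$ and $c$.

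Under $\QQ$, given $\Phi$ and the $\xi_i$, the vector $\mathbf a=(a_i)$ is $N(c\mathbf m,\Gamma)$ with $\mathbf m_i=|y_i|^2$. The matrix $\Gamma$ is almost surely invertible, because the covariance of $F$ is strictly positive definite. On $\mathcal O$, all entries of $\mathbf m-\mathbf 1$ and $\Gamma-I$ are at most $C\delta$ in absolute value. In particular, $(a_1,a_2)$ is then within $C\delta$ in total variation of two independent $N(c,1)$ variables.

Now $EZ=E_\QQ g_1$ and $EZ^2=E_\QQ g_1g_2$, and both $g_i$ and $g^*(t_i,a_i)$ are at most $e^{\theta t_i}$. Using the Cauchy--Schwarz inequality on $\G_{12}^c\cup\mathcal O^c$, we get $|EZ-Z^*|+|EZ^2-Z^{*2}|\le C\sqrt\delta$. Hence
\[
P(|Z-Z^*|>\delta^{1/6})\le C\delta^{1/6}.
\]
The same argument applies with $g_i$ multiplied by $t_i$ or $t_i^2$, and with the tilt set to zero while $c$ is held fixed. It gives $|\FI_0-\sigma^2|\le C\delta^{1/6}$ outside an event of probability $C\delta^{1/6}$. This proves (1).

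Define a third law $\PP^*$ as follows. Draw $\Phi$ and the $\xi_i$ as under $\QQ$. Independently, draw $n$ independent pairs $(t_i,a_i)$ from \eqref{pair}. Then draw $A$ from its Gaussian law conditioned on $A(y_i)=a_i$ for all $i$.

Let $\G$ be the intersection of all the $\G_{ii'}$ with $\{|Z-Z^*|\le\delta^{1/6}\}$. The fields have the same law under $\PP$ and $\QQ$. Each $\G_{ii'}$ involves only the fields and two observations, so
\[
\PP(\G_{ii'}^c,\ Z\ge Z^*/2)\le C\,E_\QQ(g_ig_{i'};\G_{ii'}^c)\le C\sqrt\delta.
\]
Thus $\PP(\G^c)\le Cn^2\delta^{1/6}$. On $\G$, the ratio $d\PP/d\PP^*$ equals $(Z^*/Z)^n$ times the ratio of the $N(c\mathbf m,\Gamma)$ and $N(c\mathbf 1,I)$ PDFs at $\mathbf a$. There $\|\Gamma-I\|\le Cn\delta$ and $|\mathbf a|^2\le nL^2$, so
\[
|\log(d\PP/d\PP^*)|\le Cn\delta^{1/6}+Cn^2\delta L^2.
\]
Therefore
\begin{equation}\label{tv}
\|\PP-\PP^*\|_{TV}\le Cn^2\delta^{1/6}.
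\end{equation}
From now on we work under $\PP^*$.

\paragraph{Step 4: Evaluations far from the data.}
Let $y_{n+1},\dots,y_{n+q}$ be the $y$-coordinates of the requested points. Call a point \emph{near} if its $y$-coordinate is within $\ell$ of one of $y_1,\dots,y_n$, and \emph{far} otherwise. Consider a \emph{modified run} of the procedure, in which requests at far points are answered as if $\tilde A$ were identically zero. This run can be computed from the data, the jets of the $\Phi_j$ at all points, and the jets of $A$ at near points.

We claim that, with probability at least $1-C\delta$, the function $\zeta$ vanishes in a neighbourhood of every far point of the modified run. On that event the modified and actual runs coincide, by induction on the requests. We may assume that $q>0$.

Call a request $y_l$ \emph{$j$-fresh} if $|y_l|\le7/2$ and its distance from each of $y_1,\dots,y_{l-1}$ exceeds $\rho_{j-1}$. For such a request, let $f$ be given by Lemma~\ref{fresh} for $\kk^{(j)}$ and these earlier points. Under $\PP^*$, the field $\tilde\Phi_j$ is independent of the data, of $A$ and of the other $\tilde\Phi_{j'}$, so (G2) applies to it. Write
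\[
\tilde\Phi_j(y_l)=\mathcal W(f)+\mathcal W\big(\kk^{(j)}(\cdot,y_l)-f\big).
\]
The kernels that make up $f$ are centered in $\{|y|\le4\}$. By \eqref{scale}, the first term is at most $\delta\beta_js_j^4\|\tilde\Phi_j\|_*/(qJ)$ in absolute value. By (G2), the second is conditionally a centered normal variable with standard deviation at most $2$. By (G1),
\[
E\big(|\tilde\Phi_j(y_l)|;\ y_l\text{ is $j$-fresh}\big)\le2+C\delta\beta_j\sqrt N/(qJ).
\]
At a $j$-fresh point, the second term in \eqref{plant} is at most $n\beta_j\sqrt Ne^{-\rho_{j-1}/s_j}\le\delta\beta_j\sqrt N$. Apply Markov's inequality and sum over $j$ and $l$. For large $N$, with probability at least $1-C\delta$,
\begin{equation}\label{low}
\Phi_j(y_l)\le\tfrac14\beta_j\sqrt N\quad\text{for all $j$ and all $j$-fresh }y_l,
\end{equation}
and the bounds on $\|\Phi_j\|_*$ in $\G_0$ hold. We work on this event.

The $n+q$ points have fewer than $J$ pairwise distances. Hence there is a $j$ for which none of these distances lies in $(\rho_j,\rho_{j-1}]$. Let $y_l$ be far. If $|y_l|>3$, then $\omega$ vanishes around it. Otherwise, let $y_{l'}$ be the first point in the list within $\rho_j$ of $y_l$. It is a request, since $y_l$ is far.

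Every point preceding $y_{l'}$ is more than $\rho_j$, and hence more than $\rho_{j-1}$, from $y_l$. It is therefore more than $\rho_{j-1}-\rho_j\ge\rho_j$, and hence more than $\rho_{j-1}$, from $y_{l'}$. So $y_{l'}$ is $j$-fresh, and \eqref{low} gives
\[
\Phi_j(y_l)\le\tfrac14\beta_j\sqrt N+\rho_j\|\Phi_j\|_*\le(\tfrac14+C\delta)\beta_j\sqrt N<\tfrac12\beta_j\sqrt N.
\]
Thus $\zeta$ vanishes around $y_l$, which proves the claim.

\paragraph{Step 5: Evaluations near the data.}
Condition on $\Phi$, the data, $\mathbf a$ and the random seed of the procedure, and suppose that $\mathcal O$ holds. Let $\mathcal H$ be the RKHS of the centered part of \eqref{A}. It contains $h(y)=|y|^2$. Let $\Pi_0$ project onto the span of its kernel functions at $y_1,\dots,y_n$. The conditional law of $A$ depends on $\theta$ only through the additive term $c(h-\Pi_0h)$. Moreover,
\[
\|\Pi_0h\|^2=\mathbf m^T\Gamma^{-1}\mathbf m\ge n-Cn^2\delta.
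\]

Let $\mathcal E\subset\mathcal H$ be the subspace observed in the modified run. It contains the range of $\Pi_0$. Apply Lemma~\ref{mask} to the data and the near points, all divided by $\ell$. When $q=0$ its separation condition holds, since the rescaled distances are at least $1/\ell$ on $\mathcal O$. As $R$ is homogeneous of degree two, the function
\[
\bar h(y)=y^TPy+\ell^2f(y/\ell)
\]
has the same jets as $h$ at every near point. By the sum rule for kernels,
\[
\|\Pi_{\mathcal E}h\|^2=\|\Pi_{\mathcal E}\bar h\|^2\le\|P\|_F^2+\ell\|f\|^2\le n+\delta.
\]
By (G2), deleting the term $c(h-\Pi_0h)$ changes the conditional law of the modified run by a divergence of at most
\[
\frac{c^2}2\sup_{\mathcal E}\big(\|\Pi_{\mathcal E}h\|^2-\|\Pi_0h\|^2\big)\le Cn^2\delta.
\]
By Pinsker's inequality, the change in total variation is at most $Cn\sqrt\delta$.

The law of $\Phi$ and the $\xi_i$ does not involve $\theta$. After the deletion, the output is therefore obtained from the pairs $(t_i,a_i)$ by a kernel that does not involve $\theta$. Since $c=-b_0\theta$, the PDFs \eqref{pair} form an exponential family with natural parameter $\theta$ and sufficient statistic $t-b_0a$. At $\theta=0$, the conditional law of $t$ given $a$ is $N(b_0a,1/(1+u))$. Hence
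\[
\frac{1+u}n\sum_{i=1}^n(t_i-b_0a_i)\sim N\Big(\theta,\frac{1+u}n\Big),
\]
and this statistic is sufficient for the pairs. Together with \eqref{tv} and Step~4, this proves (2) with error $Cn^2\delta^{1/6}$.

Finally, let $q=0$. Then $J=0$, $U=0$ and $1/\ell\le C_1n^3/\delta$. Every requirement on $N$ in Steps~2 and~3 holds once $N$ exceeds a constant times an absolute power of $M/(\ell\delta)$. This gives the stated bound on $d=N+1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}

Constants may depend on $\kappa$ and $K$, and all $o(\cdot)$, $O(\cdot)$ and $O_p(\cdot)$ terms are uniform in $(d,V,\theta)$. Write $|x|_\Omega^2=x^T\Omega x$.

The Cram\'er--Rao and Poincar\'e inequalities give $\kappa^{-1}I\preceq\FI_\theta\preceq I$. By concentration, the third derivatives of the log normalizing constant are bounded. Hence $\FI_\theta$ is Lipschitz in $\theta$, and
\begin{equation}\label{kl}
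2\KL(\theta,\theta')=|\theta'-\theta|^2_{\FI_\theta}+O(|\theta'-\theta|^3).
\end{equation}
We also use a moderate deviation bound. Let $\bar W$ be the mean of $n(1-o(1))$ independent and identically distributed centered vectors in $\R^K$. Suppose that their sub-Gaussian constants are bounded and that their covariance satisfies $\Omega\succeq I/C$. Then, for fixed $a>0$,
\begin{equation}\label{md}
P\big(n|\bar W|^2_{\Omega^{-1}}\ge a\lambda_n\big)\le\exp\{-(a-o(1))\lambda_n/2\}.
\end{equation}
Indeed, in each standardized direction the cumulant generating function is at most $s^2/2+C|s|^3$ for $|s|\le1$. Apply Chernoff's bound on an arbitrarily fine fixed net of directions, and use Assumption~\ref{a2}.

\paragraph{Upper bounds for PMIC.}
Write $G=G_\theta$ and $Y^*=G_{22}^{-1}G_{21}$. From \eqref{sgd}, $\|Y_i\|\le(1-\gamma)\|Y_{i-1}\|+\gamma\kappa$, so $\|Y_i\|\le\kappa$. Further, $Y_i-Y^*$ equals $(I-\gamma G_{22})(Y_{i-1}-Y^*)$ plus a conditionally centered matrix. That matrix has $K$ columns, so its Frobenius norm is at most $C\gamma$. Thus
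\[
E\|Y_i-Y^*\|_F^2\le(1-\gamma)E\|Y_{i-1}-Y^*\|_F^2+C\gamma^2,
\]
and $E\|Y_m-Y^*\|_F^2\le C(e^{-\sqrt m}+\gamma)\to0$.

Put $\Omega=T^TGT$, so that $I\preceq\Omega\preceq CI$. Completing the square and applying Proposition~\ref{p1} gives
\begin{equation}\label{om}
\Omega=(B^TG^{-1}B)^{-1}+(Y_m-Y^*)^TG_{22}(Y_m-Y^*)\preceq\Psi(\kappa)\FI_\theta^{-1}+\kappa\|Y_m-Y^*\|_F^2\,I.
\end{equation}
By Hoeffding's inequality, $\|\hat\Omega-\Omega\|\le m^{-1/4}$ outside an event of probability $Ce^{-\sqrt m/C}$.

Given $T$, the summands of $\hat\theta$ have mean $\theta$ and covariance $\Omega$, by \eqref{lin} and $T^TB=I$. They are sub-Gaussian because $T^T\nabla V$ is $C$-Lipschitz. By \eqref{kl} and \eqref{om},
\[
2nE\KL(\theta,\hat\theta)=E\tr(\FI_\theta\Omega)+o(1)\le K\Psi(\kappa)+o(1).
\]

If $\hat k>k_0$, then $n|\hat\theta-\theta|^2_{\hat\Omega^{-1}}\ge\lambda_n$. So \eqref{md} shows that PMIC has level $\lambda_n$. If $\hat k=k<k_0$, then some $\theta'\in M_k$ satisfies
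\[
n|\hat\theta-\theta'|^2_{\hat\Omega^{-1}}\le(k_0-k)\lambda_n+n|\hat\theta-\theta|^2_{\hat\Omega^{-1}}=(k_0-k)\lambda_n+O_p(1).
\]
The triangle inequality, \eqref{om} and \eqref{kl} then give $2nS(\theta)\le\{\Psi(\kappa)+o_p(1)\}\lambda_n$. Hence the price is at most $\Psi(\kappa)$.

\paragraph{The likelihood.}
Let $\bar W=B^T(\bar X-E_\theta X)$, and let $\tilde\theta$ be the maximum likelihood estimate in $M_K$. The likelihood equation gives $|\tilde\theta-\theta|\le\kappa|\bar W|$ and $\tilde\theta-\theta=\FI_\theta^{-1}\bar W+O(|\bar W|^2)$. By \eqref{kl}, $R_n(\tilde\theta)\to K$.

Up to a term free of $k$, the criterion equals $2n\min_{\theta'\in M_k}\KL(\tilde\theta,\theta')+k\lambda_n$. Outside an event of probability $Ce^{-\sqrt n/C}$ we have $|\bar W|\le n^{-1/4}$, and then $2\KL(\tilde\theta,\theta)=(1+o(1))|\bar W|^2_{\FI_\theta^{-1}}$. Overfitting requires $2n\KL(\tilde\theta,\theta)\ge\lambda_n$, so \eqref{md} gives the level.

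Selecting $k<k_0$ requires $2n\KL(\tilde\theta,\theta')\le(k_0-k)\lambda_n+O_p(1)$ for some $\theta'\in M_k$. By \eqref{kl}, the price is at most $1$. It equals $1$, as the Gaussian shift model $V=|x|^2/2$ shows. This proves (1).

\paragraph{Lower bounds.}
When $u+v=\kappa-1$,
\[
\frac{2+2u+v}{uv}=\frac1{\kappa-1}\Big(\frac{\kappa+1}u+\frac{2\kappa}v\Big).
\]
This is smallest at $u:v=\sqrt{\kappa+1}:\sqrt{2\kappa}$, where it equals $(\sqrt{2\kappa}-\sqrt{\kappa+1})^{-2}$. Hence the supremum of $\Psi_{u,v}$ over $u+v<\kappa-1$ is $\Psi(\kappa)$. It suffices to prove (3) and (4) with $\Psi_{u,v}$ in place of $\Psi(\kappa)$.

For selection, apply Proposition~\ref{p2} with $\varepsilon=e^{-\lambda_n}$. If $K>1$, insert independent standard normal coordinates in positions $2,\dots,K$, and set their parameters to zero. Through $\mathcal K$, the event $\{\hat k\ge1\}$ defines a test of $\theta=0$ in the model $N(\theta,\Psi_{u,v}/(n\sigma^2))$. Its size is at most $\exp\{-(1-o(1))\lambda_n/2\}$.

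Let $0<c<c'<\Psi_{u,v}$ and $\theta_n=\{c'\lambda_n/(n\sigma^2)\}^{1/2}$. The standardized shift is $(c'\lambda_n/\Psi_{u,v})^{1/2}$, whereas the Neyman--Pearson threshold is at least $(1-o(1))\lambda_n^{1/2}$. So the power at $\theta_n$ tends to zero, and $P(\hat k=0)\to1$ when $V\sim\pi_{\theta_n}$. By Proposition~\ref{p2}(1) and \eqref{kl}, $2nS(\theta_n)\ge c\lambda_n$ with $\pi_{\theta_n}$-probability tending to one. Hence the price is at least $c$.

For estimation, fix $a>0$ and take $\varepsilon=1/n$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[-a/\sqrt n,a/\sqrt n]$. Let $V$ be a sum of independent potentials $V_j\sim\pi_{\theta_j}$ on disjoint sets of coordinates, with the $K$ tilted coordinates placed first. The divergence is then a sum of $K$ terms.

For the $j$th term, the other $K-1$ components can be regarded as internal randomization. So $\hat\theta_j$ is the output of a procedure with the same budget for $V_j$. In one dimension, $\KL(\theta_j,\theta')$ increases as $\theta'$ moves away from $\theta_j$. By \eqref{kl}, outside an event of probability $\varepsilon$,
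\[
2n\KL(\theta_j,\hat\theta_j)\ge(\sigma^2-o(1))\min\{n(\hat\theta_j-\theta_j)^2,a^2\}.
\]
The loss on the right is bounded, so Proposition~\ref{p2}(2) transfers its expectation to the Gaussian shift model with error $o(1)$. In that model, the Bayes risk for the truncated squared loss does not depend on $n$, and tends to $\Psi_{u,v}/\sigma^2$ as $a\to\infty$. Summing over $j$ gives $\liminf R_n\ge K\Psi_{u,v}$.

This proves (3) and, with the upper bounds, (2). In both arguments $1/\varepsilon$ is at most a fixed power of $n$, so the last statement of Proposition~\ref{p2} gives (4). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

The Hessian $H=\nabla^2V$ satisfies $H+\kappa H^{-1}\preceq(1+\kappa)I$, as in the usual proof of the Kantorovich inequality. Bochner's identity and the Brascamp--Lieb inequality therefore give
\[
E(\LL f)^2+\kappa\Var f\le(1+\kappa+b)E|\nabla f|^2.
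\]
Reparametrize linearly so that $D=2I$. Then $D^{-1}\Lambda D^{-1}\preceq(1+\kappa+b)I-\kappa\FI$. Since $a-\kappa x\le a^2/(4\kappa x)$ for $x>0$, this proves \eqref{kant}.

Under Assumption~\ref{a1} we may take $b=0$. The MGICE is then a mean of sub-Gaussian vectors with mean $\theta$ and covariance $D^{-1}\Lambda D^{-1}=B^TG_\theta B$. So \eqref{kl} gives $\limsup R_n\le K(\kappa+1)^2/(4\kappa)$. Equality holds for a product of $K$ bivariate Gaussian PDFs whose precision matrices have eigenvalues $1$ and $\kappa$ and eigenvectors $(1,\pm1)^T$.

Finally, $\sqrt{\kappa(\kappa+1)}\le\kappa+\frac12$ gives
\[
\Psi(\kappa)\ge(3-2\sqrt2)\kappa+2-\sqrt2\ge(3-2\sqrt2)(\kappa+3)\ge(3-2\sqrt2)\frac{(\kappa+1)^2}\kappa .
\]
The last assertion now follows from Theorem~\ref{thm}. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem[Achlioptas and Coja-Oghlan(2008)]{ach} Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc.\ FOCS}.
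\bibitem[Adler and Taylor(2007)]{adl} Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Aronszajn(1950)]{aro} Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans.\ Amer.\ Math.\ Soc.} 68, 337--404.
\bibitem[Bakry et al.(2014)]{bgl} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Barp et al.(2019)]{bar} Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. \emph{Proc.\ NeurIPS}.
\bibitem[Bian et al.(2025)]{bian} Bian, R., Chan, K.-S., Cheng, B. and Tong, H. (2025). On a fast consistent selection of nested models with possibly unnormalized probability densities. arXiv:2503.06331.
\bibitem[Chewi et al.(2023)]{che} Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
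\bibitem[Cordero-Erausquin et al.(2004)]{cfm} Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J.\ Funct.\ Anal.} 214, 410--427.
\bibitem[Ge et al.(2020)]{ge} Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{Proc.\ STOC}. arXiv:1911.03043.
\bibitem[Gutmann and Hyv\"arinen(2012)]{gut} Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J.\ Mach.\ Learn.\ Res.} 13, 307--361.
\bibitem[Hansen(1982)]{han} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\bibitem[Hyv\"arinen(2005)]{hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J.\ Mach.\ Learn.\ Res.} 6, 695--709.
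\bibitem[Koehler et al.(2023)]{koe} Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. \emph{Proc.\ ICLR}. arXiv:2210.00726.
\bibitem[Matsuda et al.(2021)]{mat} Matsuda, T., Uehara, M. and Hyv\"arinen, A. (2021). Information criteria for non-normalized models. \emph{J.\ Mach.\ Learn.\ Res.} 22(158), 1--33.
\bibitem[Nagai and Yano(2026a)]{naga} Nagai, M. and Yano, K. (2026a). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.
\bibitem[Nagai and Yano(2026b)]{nagb} Nagai, M. and Yano, K. (2026b). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.
\bibitem[Nemirovski and Yudin(1983)]{nem} Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Robins and Ritov(1997)]{rob} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat.\ Med.} 16, 285--319.
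\bibitem[Uehara et al.(2020)]{ueh} Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. \emph{Proc.\ AISTATS}.
\bibitem[Wimmer et al.(2014)]{wim} Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. \emph{Proc.\ ICALP}.
\bibitem[Zhou and Suzuki(2026)]{zho} Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\end{document}
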